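\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rcal}{R^{\mathrm{cal}}_n}
\newcommand{\ECE}{\mathrm{ECE}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Recalibration under Adversarial Label Shift:\\ Optimal Trade-offs with and without Target Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
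On IID binary data, histogram binning with $B$ bins has calibration risk of order $B/n$ and sharpness risk of order $1/B^2$. We determine the corresponding trade-off for any fixed number $K$ of classes when an adaptive adversary chooses the labels and only the class-conditional score distributions stay fixed. Full multiclass calibration is possible without observing a single target label if and only if these distributions are linearly independent. The expected calibration error (ECE) is then $\tilde O(n^{-1/2})$ for every $K$, at an arbitrarily small constant loss of sharpness. Without informative scores, this rate is impossible even for two classes and with every label observed. For regular score distributions we find the whole trade-off up to logarithmic factors. At excess mean squared error $B^{-2/(K-1)}$, the optimal ECE is $\sqrt{B/n}$ without target labels and $\min\{\sqrt{B/n},\,B^{K/(K-1)}/n\}$ with them. Thus, at the number of bins that balances calibration and sharpness, adversarial label shift costs nothing in rate and target labels gain nothing. When labels are observed, an ECE of $\tilde O(1/n)$ is attainable under any distribution shift that keeps the classifier's recall on each class above one half by a margin. The main tool is a binning scheme whose output values do not depend on the class prior, and which is exactly calibrated under each prior.
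\end{abstract}

\tableofcontents

\section{Introduction}

Recalibration has two goals. Reported probabilities should match observed frequencies, and they should keep the predictive power, or sharpness, of the original classifier. Sun, Song and Hero \cite{ssh} quantified the conflict between these goals for uniform-mass binning (UMB). Under monotonicity and smoothness assumptions, $B$ bins give calibration risk $\tilde O(B/n)$ and sharpness risk $O(B^{-2})$. They also showed how to transfer the recalibrated classifier across one label shift, given an IID target sample. They proposed relaxing monotonicity, dispensing with target labels, and treating more than two classes.

A deployed classifier rarely faces just one shift. Class frequencies keep changing, they may react to the classifier's own predictions, and the true labels may never arrive. There is then no single target prior to estimate. Sequential calibration \cite{fv} handles arbitrary label sequences, but it needs the labels, and its rate is polynomially worse than $n^{-1/2}$ \cite{qv,noarov}.

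We show that label shift has enough structure to avoid both costs. The IID trade-off between calibration and sharpness can be attained on every label sequence, for every fixed number of classes, without target labels. We also determine how much is gained when the labels are available.

\subsection{Related work}

\paragraph{Histogram binning.}
Binning was proposed in \cite{ze}. Its calibration on IID data was analyzed in \cite{klm,gr21}, and its balance with sharpness in \cite{ssh}. These methods fix the bins and fit the output values. We fix the output values and fit the bins. The existence of suitable bins is a question about garblings of an experiment, which we approach through the convex duality of Blackwell \cite{blackwell} and Strassen \cite{strassen}.

\paragraph{Adaptation to label shift.}
A single shift can be estimated from unlabeled data \cite{saerens,lipton,garg}, and this yields calibration on an IID target \cite{pr,ssh}. For changing priors, regret bounds without target labels were obtained in \cite{wu,bai,baby}, and much earlier in compound decision theory \cite{robbins,vanryzin}. We borrow the unbiased label estimates used there. Those results control loss. We know of no earlier rates for calibration in this setting.

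\paragraph{Sequential calibration.}
With observed labels and no assumptions, the classical ECE rate is $\tilde O(n^{-1/(K+1)})$ \cite{fv,ms}; see \cite{peng,fgms} for very large $K$. Following \cite{qv,dagan}, the optimal binary rate was shown to be $n^{\gamma-1+o(1)}$ \cite{noarov,zou}, with $0.58008<\gamma<0.60791$ \cite{noarov}. Online recalibration adds the requirement of small excess loss \cite{ke,oks}. For two classes and observed labels, Hu, Tian and Yang \cite{hty} proved that ECE $\varepsilon$ with excess loss $\varepsilon^2$ takes $\Theta(\varepsilon^{-3})$ rounds. Our lower bound for observed labels follows their separation of noise from bias, which builds on \cite{clnr}. Faster rates are known if the forecaster may announce two values \cite{gr22}. The observation that a forecaster can deliberately cancel its past errors is central to \cite{qv}.

\paragraph{Defensive forecasting.}
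Our algorithms choose forecasts against which a family of bets cannot profit. This method is due to Vovk, Takemura and Shafer \cite{vts}; see also \cite{fh}. Perchet \cite{perchet} used calibration with unbiased estimates under partial monitoring.

\subsection{Contributions}

Firstly, we construct an exactly calibrated binning scheme (Theorem~\ref{thm:bin}). One finite set of outputs serves all class priors outside a negligible boundary layer. For regular score distributions, the scheme loses only a constant factor more sharpness than ordinary rounding.

Secondly, we characterize when calibration without target labels is possible, and show that it is then possible at the parametric rate up to logarithms (Theorem~\ref{thm:dich}).

Thirdly, we determine the trade-off with and without labels (Theorems~\ref{thm:free}, \ref{thm:lab} and~\ref{thm:low}). Table~\ref{tab} gives the rates. The lower bounds hold for every regular instance, and no monotonicity is assumed. Corollary~\ref{cor:source} covers a finite source sample.

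Lastly, we show that with observed labels the label shift assumption can be replaced by a condition on the classifier's recall (Theorem~\ref{thm:any}).

\begin{table}[h]
\centering
\caption{Optimal ECE under adversarial label shift at excess mean squared error of order $B^{-2/(K-1)}$, for regular score distributions and up to logarithmic factors.}
\label{tab}
\vspace{0.5em}
\begin{tabular}{lcc}
\toprule
Target labels & $K=2$ & Fixed $K$\\
\midrule
Never observed & $\sqrt{B/n}$ & $\sqrt{B/n}$\\
Observed after each round & $\min\{\sqrt{B/n},\,B^2/n\}$ & $\min\{\sqrt{B/n},\,B^{K/(K-1)}/n\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}

Section~\ref{sec:pre} states the problem and Section~\ref{sec:bin} introduces the binning scheme. Sections~\ref{sec:free} and~\ref{sec:lab} treat recalibration without and with target labels. Section~\ref{sec:low} gives the lower bounds, and Section~\ref{sec:disc} discusses limitations. The appendices contain the proofs.

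\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Let $K\ge2$ and $d=K-1$. Let $\cS\subset\mathbb R^K$ be the probability simplex, and $\cS_a=\{x\in\cS:\min_kx_k\ge a\}$. We identify class $k$ with the basis vector $e_k$. The norm $\|\cdot\|$ is Euclidean, and balls, cubes and densities are taken in the affine hull of $\cS$.

The classifier's score $Z=f(X)$ takes values in a measurable space $\cZ$ and has law $P_k$ given class $k$. Define
\[
\bar P=\frac1K\sum_kP_k,\qquad u_k(z)=\frac1K\frac{dP_k}{d\bar P}(z),\qquad g_\pi(x)_k=\frac{\pi_kx_k}{\ip{\pi}{x}} .
\]
Then $u(z)\in\cS$ is the posterior under the uniform prior, $g_\pi$ is the label shift correction, and $h^*_\pi=g_\pi\circ u$ is the optimal recalibration function under the prior $\pi$. We write $U=u(Z)$. The symbols $\E_k$, $\E_\pi$ and $\Eb$ denote expectation under class $k$, under the prior $\pi$, and under the uniform prior.

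The horizon is $n\ge2$, the failure probability is $\delta\in(0,1)$, and $\ell=\log(n/\delta)$. The constants $c,C,B_0,r_0>0$ may change between occurrences. They depend only on $K$ and on the fixed quantities in the hypotheses of the statement at hand. The notation $\tilde O$ also hides powers of $\ell$.

\subsection{Calibration and sharpness}

\begin{problem}[Recalibration under adversarial label shift]
The recalibrator knows $n$ and $P_1,\dots,P_K$. In round $t=1,\dots,n$, an adversary who knows the algorithm and all previous rounds chooses a label $y_t$. A score $z_t\sim P_{y_t}$ is drawn. The recalibrator sees $z_t$ and reports $p_t\in\cS$, possibly using fresh randomness. A \emph{label-free} recalibrator never sees a label. A recalibrator \emph{with feedback} sees $y_t$ after reporting $p_t$.
\end{problem}

For each reported value $v$, let $n_v=|\{t:p_t=v\}|$, and call $b_v=\sum_{t:p_t=v}(y_t-v)$ its \emph{balance}. The calibration risk and the expected calibration error are
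\[
\Rcal=\frac1n\sum_v\frac{\|b_v\|^2}{n_v},\qquad \ECE=\frac1n\sum_v\|b_v\|\le\sqrt{\Rcal}.
\]
Both condition on the entire reported vector, and both use the true labels whether or not these were observed.

We measure sharpness against a finite class $\cH$ of comparators. A comparator is a sequence $h=(h_t)$ of maps $\cZ\to\cS$. It has a weight $w_h>0$, with $\sum_hw_h\le1$, and we put $\ell_h=\log(n/(\delta w_h))$. The excess mean squared error (MSE) is
\[
\Delta_n(h)=\frac1n\sum_t\Big(\|p_t-y_t\|^2-\|h_t(z_t)-y_t\|^2\Big).
\]
If the labels are independent with priors $\pi^*_t$ and $h^*=(h^*_{\pi^*_t})_t$, then
\begin{equation}\label{eq:R}
\E\Delta_n(h^*)=R_n:=\frac1n\sum_t\E\big\|p_t-h^*_{\pi^*_t}(z_t)\big\|^2 .
\end{equation}
This is the time average of the recalibration risk of \cite{ssh}, which bounds their sharpness risk from above.

Each result uses some of the following assumptions.
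\begin{enumerate}[label=\texttt{(A\arabic*)},leftmargin=3em]
\item\label{A1} $P_1,\dots,P_K$ are linearly independent. Equivalently, the least eigenvalue $\sigma$ of $M=\Eb[UU^\top]$ is positive.
\item\label{A2} $U\in\cS_a$ almost surely, for some $a>0$.
\item\label{A3} Under $\bar P$, the vector $U$ takes values in a convex body $\cC\subset\cS_a$, on which it has a density between $1/A$ and $A$.
\end{enumerate}
Assumption~\ref{A1} is the usual identifiability condition for label shift, and~\ref{A2} bounds the likelihood ratios. We call an instance \emph{regular} if all three hold. We say that~\ref{A3} holds \emph{at resolution $r$} if $U$ can be coupled with a vector $U'$ satisfying~\ref{A3} so that $\|U-U'\|\le r$.

\section{Exactly calibrated binning}\label{sec:bin}

Rounding a posterior to a grid of width $r$ creates a bias of order $r$ in each bin. On IID data one removes this bias by moving each output to the mean of its bin. Under a changing prior, doing so creates new output values all the time, and every new value brings its own sampling noise. We therefore keep the outputs fixed and change which scores are sent to them.

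\begin{theorem}[Exactly calibrated binning]\label{thm:bin}
Suppose that \ref{A1} and \ref{A2} hold. For $r\le r_0$ and $\tau\in(0,1/2)$, there is a set $V\subset\cS$, depending only on $K,a,r,\tau$, with
\[
|V|\le C\big(r^{-1}\log(1/\tau)\big)^d
\]
and the following property. Let $\pi\in\cS_\tau$. For each $v\in V$, let $v'\in\cS$ be any target with $|v'_k-v_k|\le rv_k$ for all $k$. Then there is a randomized map from the score $Z$ to an output $p\in V$ such that
\[
\E_\pi[Y\mid p=v]=v'\quad\text{for every output $v$ of positive probability,}
\]
and
\[
\max_k\E_k\|p-h^*_\pi(Z)\|^2\le
\begin{cases}Cr&\text{in general},\\ Cr^2&\text{if \ref{A3} holds at resolution $r$.}\end{cases}
\]
\end{theorem}

The choice $v'=v$ gives perfect calibration. Other targets will let us cancel past errors in Section~\ref{sec:lab}.

\paragraph{Proof sketch of Theorem~\ref{thm:bin}.}
We take $V$ to be a lattice in logit coordinates. Label shift acts on these coordinates by translation, so it suffices to treat the uniform prior and an arbitrary net. By duality, we must bound from below the mean of a semiconvex function that is nonnegative on the net. Such a function can be negative between net points, but convexity then makes it much larger in absolute value, and positive, nearby. Appendix~\ref{app:bin} gives the details.

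\section{Recalibration without target labels}\label{sec:free}

\subsection{Algorithm}

In each round the algorithm selects a working prior. This is not an estimate of a true prior, which need not exist. It is drawn using the following standard hedging lemma. For $m\ge2$, fix a finite set $\Pi_m$ of probability vectors on $m$ points, with all coordinates at least $1/(8mn)$, such that every probability vector is within $\ell_1$ distance $1/(2n)$ of $\Pi_m$.

\begin{lemma}\label{lem:hedge}
If $\Gamma:\Pi_m\to[-1,1]^m$ satisfies $\ip{\Gamma(\pi)}{\pi}\le0$ for all $\pi$, then some distribution $\nu$ on $\Pi_m$ satisfies $\E_{\pi\sim\nu}\Gamma_k(\pi)\le1/n$ for all $k$.
\end{lemma}

\begin{definition}[Binning scheme]
A binning scheme consists of a finite set $V\subset\cS$ and, for each $\pi\in\Pi_K$, a randomized map $\kappa_\pi$ from $\cZ$ to $V$. It has \emph{bias} $\beta$ and \emph{distortion} $D$ if, for all $\pi$, $k$ and possible outputs $v$, the output $p$ of $\kappa_\pi$ satisfies
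\[
\|\E_\pi[Y\mid p=v]-v\|\le\beta,\qquad \E_k\|p-h^*_\pi(Z)\|^2\le D.
\]
\end{definition}

Given a binning scheme, we use two families of \emph{tests}. A test has a payoff $\xi(\pi,z,p,y)$, an envelope $s(\pi,z,p)$ and a weight $w$:
\begin{align}
\xi&=\pm\one\{p=v\}\big(y_k-\E_\pi[Y_k\mid p=v]\big),& s&=\one\{p=v\},& w&=\frac1{4K|V|},\label{eq:t1}\\
\xi&=\tfrac12\ip{h_t(z)-p}{y-h^*_\pi(z)},& s&=\frac{\|h_t(z)-p\|}{\sqrt2},& w&=\frac{w_h}2.\label{eq:t2}
\end{align}
There is one test \eqref{eq:t1} for each $v$, $k$ and sign, and one test \eqref{eq:t2} for each $h\in\cH$. All tests satisfy $|\xi|\le s\le1$ and $\E_\pi\xi=0$. Their payoffs involve the hidden label, so we replace them by observable proxies.

\begin{lemma}\label{lem:proxy}
Suppose that \ref{A1} holds, and that either \ref{A2} holds or $K=2$. For each test there is a function $\psi(\pi,z,p)$ such that $\E_k\psi=\E_k\xi$ for all $k$, and $|\psi|\le s+C\min_k\E_ks$.
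\end{lemma}

Let $C_0\ge1$ bound $|\psi|$, and let $\varepsilon\in[0,1/2]$ be a tolerance for errors in the $P_k$. For each test $i$ and each of the $J=\lceil\log_2n\rceil+1$ stakes $\eta=2^{-j}/(4C_0)$, $0\le j<J$, start with wealth $W_{i,\eta}=w_i/J$.

\paragraph{Algorithm.} In round $t$:
\begin{enumerate}
\item Draw $\pi_t$ from the distribution given by Lemma~\ref{lem:hedge} for
\[
\Gamma_k(\pi)=\frac{\sum_{i,\eta}W_{i,\eta}\,\eta\,\E_k\xi_i(\pi,\cdot)}{\sum_{i,\eta}W_{i,\eta}}.
\]
\item Observe $z_t$ and report $p_t\sim\kappa_{\pi_t}(z_t)$.
\item Multiply each $W_{i,\eta}$ by $1+\eta(\psi_i-2\varepsilon|\psi_i|)$, evaluated at $(\pi_t,z_t,p_t)$.
\end{enumerate}

If $\cZ$ is finite, each map in Theorem~\ref{thm:bin} solves a linear program. The algorithm then needs a number of such programs and arithmetic operations that is polynomial in $n$, $|\cZ|$, $|V|$ and $|\cH|$.

\subsection{Theoretical guarantees}

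The algorithm turns any binning scheme into a guarantee on the hidden labels.

\begin{proposition}\label{prop:free}
Suppose that \ref{A1} holds, and that either \ref{A2} holds or $K=2$. Run the algorithm with a scheme of bias $\beta$ and distortion $D$, with $\log|V|\le C\log n$. Let the scores actually be drawn from laws $P'_k$ with $|dP'_k/dP_k-1|\le\varepsilon$. Then against every adversary, with probability at least $1-\delta$,
\[
\Rcal\le C\Big(\frac{|V|\ell}n+\beta^2+\varepsilon^2\Big),\qquad
\Delta_n(h)\le C\Big(D+\frac{\ell_h}n+\varepsilon^2\Big)\quad\text{for all }h\in\cH .
\]
\end{proposition}

Our first main result needs no regularity.

\begin{theorem}[When label-free calibration is possible]\label{thm:dich}
If \ref{A1} holds, then for every fixed $\alpha>0$ there is a label-free recalibrator such that, against every adversary, with probability at least $1-\delta$,
\[
\Rcal\le\frac{C\ell^K}{n},\qquad\Delta_n(h)\le\alpha+\frac{C\ell_h}n\quad\text{for all }h\in\cH.
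\]
If \ref{A1} fails, then every label-free recalibrator has $\E\,\ECE\ge c$ for some IID label distribution.
\end{theorem}

\begin{remark}
For $K=2$, Assumption~\ref{A1} only says that $P_1\ne P_2$. Any informative score therefore gives $\ECE=\tilde O(n^{-1/2})$ with no labels. If $P_1=P_2$, the minimax ECE exceeds $n^{-0.42}$ for large $n$ even with full feedback \cite{noarov}.
\end{remark}

\begin{theorem}[Label-free trade-off]\label{thm:free}
Suppose that \ref{A1}--\ref{A3} hold and $B_0\le B\le n$. There is a label-free recalibrator such that, against every adversary, with probability at least $1-\delta$,
\[
\Rcal\le\frac{CB\ell^K}{n},\qquad\Delta_n(h)\le C\Big(B^{-2/d}+\frac{\ell_h}n\Big)\quad\text{for all }h\in\cH.
\]
If $CB^{-2/d}$ is added to the bound on $\Rcal$, then \ref{A3} can be dropped, and for $K=2$ so can \ref{A2}.
\end{theorem}

\paragraph{Optimal choice of the number of bins.}
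The terms $B/n$ and $B^{-2/d}$ balance at
\[
B^*\asymp n^{(K-1)/(K+1)},
\]
where both are of order $n^{-2/(K+1)}$. For $K=2$ we recover the $n^{1/3}$ bins and the $n^{-2/3}$ risk of \cite{ssh}, now for adversarial hidden labels and any pair $P_1\ne P_2$.

\subsection{Learning from a finite source sample}

The laws $P_k$ can be replaced by histograms. We compare with the optimal recalibration function of each round, as in \eqref{eq:R}.

\begin{corollary}\label{cor:source}
Suppose that \ref{A1}--\ref{A3} hold and $B_0\le B\le n$. Suppose we are given a partition of $\cZ$ into cells of $\bar P$-mass at least $c/B$, on each of which $u$ varies by at most $CB^{-1/d}$. Suppose we are also given $n_P\ge B^{1+2/d}\ell$ independent source scores from each class. With probability at least $1-\delta$, the source sample yields a label-free recalibrator with the following properties.
\begin{enumerate}[label=(\alph*)]
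\item Against every adversary, with probability at least $1-\delta$,
\[
\Rcal\le CB\big(\ell^K/n+\ell/n_P\big).
\]
\item If the labels are independent with priors $\pi^*_t$ of unknown total variation $T=\sum_t\|\pi^*_{t+1}-\pi^*_t\|_1$, then
\[
R_n\le C\Big(B^{-2/d}+\frac{\log n}n+\Big(\frac{T\log n}n\Big)^{2/3}\Big).
\]
\end{enumerate}
Without \ref{A3}, the same holds with $CB^{-2/d}$ added in (a).
\end{corollary}

\paragraph{Comparison with two-stage recalibration \cite{ssh}.}
For $K=2$ and under the assumptions of \cite{ssh}, UMB on a separate source sample gives such a partition with high probability; this uses \cite[Lemma 4.3]{klm}. With $T=0$ and the largest permitted $B$, part (b) gives $\tilde O(n_P^{-2/3}+n^{-1})$, their rate for a single shift. The same algorithm tracks a moving prior, and remains calibrated however fast the prior moves. In exchange, it needs \ref{A1} and \ref{A2}.

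\section{Recalibration with target labels}\label{sec:lab}

\subsection{Cancelling past errors}

With feedback, the recalibrator knows each balance $b_v$. It can then choose the targets of Theorem~\ref{thm:bin} so that every balance drifts toward zero.

\paragraph{Method.}
Let $k(v)$ index a largest coordinate of $v$. Before each round, set
\begin{equation}\label{eq:target}
v'_k=v_k\Big(1-\frac rK\operatorname{sgn}b_{v,k}\Big)\quad\text{for }k\ne k(v),
\end{equation}
and choose $v'_{k(v)}$ so that the coordinates sum to one. Since $v_{k(v)}\ge1/K$, these targets are permitted. The working prior is again drawn using Lemma~\ref{lem:hedge}, for a potential defined in Appendix~\ref{app:lab}. Each balance then stays of order $\ell/r$, however often its value is reported.

\begin{theorem}[Trade-off with feedback]\label{thm:lab}
Suppose that \ref{A1}--\ref{A3} hold and $B_0\le B\le n$. There is a recalibrator with feedback such that, against every adversary, with probability at least $1-\delta$,
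\[
\ECE\le\frac{CB^{1+1/d}\ell^K}{n},\qquad\Delta_n(h)\le C\Big(B^{-2/d}+\frac{\ell_h}n\Big)\quad\text{for all }h\in\cH.
\]
\end{theorem}

\begin{remark}
An ECE below $n^{-1/2}$ is a statement about realized frequencies. It comes from cancelling sampling noise, and does not mean that any probability has been estimated to that accuracy.
\end{remark}

\subsection{Beyond label shift}

The same method allows the class-conditional laws to be unknown and to change in every round. Let the scores be probability vectors, and let $j(z)$ be the top class of $z$, with ties broken by index.

\begin{theorem}[Arbitrary shift with recall above one half]\label{thm:any}
Fix $\alpha>0$ and $\theta\in(0,1/2]$. In each round, let the adversary choose both $y_t$ and the law of $z_t\in\cS$, subject only to $j(z_t)=y_t$ having probability at least $1/2+\theta$. There is a recalibrator with feedback such that, against every such adversary, with probability at least $1-\delta$,
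\[
\ECE\le\frac{C\ell^K}n,\qquad\frac1n\sum_t\big(\|p_t-y_t\|^2-\|z_t-y_t\|^2\big)\le\alpha+\frac{C\ell}n.
\]
\end{theorem}

For $K=2$ the threshold is sharp. At $\theta=0$ the score may be an independent fair coin, and the lower bound of \cite{noarov} applies.

\section{Lower bounds}\label{sec:low}

The lower bounds require sharpness in just one situation: IID uniform labels, for which $u$ is the optimal recalibration function.

\begin{theorem}\label{thm:low}
Suppose that \ref{A1}--\ref{A3} hold and $B_0\le B\le cn/\log n$. Consider any recalibrator with $\E\Delta_n(u)\le B^{-2/d}$ under IID uniform labels.
\begin{enumerate}[label=(\alph*)]
\item If it is label-free, then under those labels $\E\Rcal\ge cB/n$ and $\E\,\ECE\ge c\sqrt{B/n}$.
\item If it has feedback, then some oblivious adversary forces
\[
\E\,\ECE\ge c\min\big\{\sqrt{B/n},\;B^{1+1/d}/n\big\}.
\]
\end{enumerate}
\end{theorem}

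Taking $\delta=1/n$ in Theorems~\ref{thm:free} and~\ref{thm:lab} gives matching bounds in expectation whenever $B^{-2/d}\ge\ell_h/n$. This establishes Table~\ref{tab} in that range. The two rates in (b) cross at $B^*$, so target labels improve the rate only below the balancing number of bins.

\section{Discussion}\label{sec:disc}

The trade-off of histogram binning does not depend on the labels being IID, or on their being observed. Fixed and distinguishable class-conditional laws serve two purposes. They give unbiased estimates of the hidden labels, and they allow rounding without bias. The second property is what makes rates beyond those of featureless sequential calibration possible.

The results have limits. The constants and logarithmic factors grow at least exponentially with $K$, so the theorems concern a fixed number of classes. The matching trade-offs use \ref{A2} and \ref{A3}, and we have not determined the optimal trade-off for posteriors with atoms or with unbounded likelihood ratios. We have also not optimized the dependence on $\sigma$. As $\sigma\to0$ the score becomes uninformative, and the problem with feedback approaches classical sequential calibration, whose exponent is still not known numerically.

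\begin{thebibliography}{99}\small
\bibitem{baby} D. Baby, S. Garg, T.-C. Yen, S. Balakrishnan, Z. Lipton, Y.-X. Wang. Online label shift: Optimal dynamic regret meets practical algorithms. NeurIPS, 2023.
\bibitem{bai} Y. Bai, Y.-J. Zhang, P. Zh, M. Sugiyama, Z.-H. Zhou. Adapting to online label shift with provable guarantees. NeurIPS, 2022.
\bibitem{blackwell} D. Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.
\bibitem{cbl} N. Cesa-Bianchi, G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge, 2006.
\bibitem{clnr} N. Collina, J. Lu, G. Noarov, A. Roth. Optimal lower bounds for online multicalibration. arXi:2601.05245, 2026.
\bibitem{dagan} Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. STOC, 2025.
\bibitem{fgms} M. Fishelson, N. Golowich, M. Mohri, J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460, 2025.
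\bibitem{fh} D. Foster, S. Hart. Forecast hedging and calibration. J. Political Economy, 2021.
\bibitem{fv} D. Foster, R. Vohra. Asymptotic calibration. Biometrika, 1998.
\bibitem{freedman} D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
\bibitem{garg} S. Garg, Y. Wu, S. Balakrishnan, Z. Lipton. A unified view of label shift estimation. NeurIPS, 2020.
\bibitem{gr21} C. Gupta, A. Ramdas. Distribution-free calibration guarantees for histogram binning without sample splitting. ICML, 2021.
\bibitem{gr22} C. Gupta, A. Ramdas. Faster online calibration without randomization: Interval forecasts and the power of two choices. COLT, 2022.
\bibitem{hty} L. Hu, K. Tian, C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.
\bibitem{ke} V. Kuleshov, S. Ermon. Estimating uncertainty online against an adversary. AAAI, 2017.
\bibitem{klm} A. Kumar, P. Liang, T. Ma. Verified uncertainty calibration. NeurIPS, 2019.
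\bibitem{lipton} Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. ICML, 2018.
\bibitem{ms} S. Mannor, G. Stoltz. A geometric proof of calibration. Math. Oper. Res., 2010.
\bibitem{noarov} G. Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.
\bibitem{oks} P. Okoroafor, R. Kleinberg, W. Sun. Faster recalibration of an online predictor via approachability. AISTATS, 2024.
\bibitem{peng} B. Peng. High dimensional online calibration in polynomial time. FOCS, 2025.
\bibitem{perchet} V. Perchet. Internal regret with partial monitoring: Calibration-based optimal algorithms. JMLR, 2011.
\bibitem{pr} A. Podkopaev, A. Ramdas. Distribution-free uncertainty quantification for classification under label shift. UAI, 2021.
\bibitem{qv} M. Qiao, G. Valiant. Stronger calibration lower bounds via sidestepping. STOC, 2021.
\bibitem{robbins} H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. Second Berkeley Symposium, 1951.
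\bibitem{saerens} M. Saerens, P. Latinne, C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities. Neural Computation, 2002.
\bibitem{strassen} V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.
\bibitem{ssh} Z. Sun, D. Song, A. Hero. Minimum-risk recalibration of classifiers. arXiv:2305.10886, 2023.
\bibitem{vanryzin} J. Van Ryzin. The sequential compound decision problem with $m\times n$ finite loss matrix. Ann. Math. Statist., 1966.
\bibitem{vts} V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
\bibitem{wu} R. Wu, C. Guo, Y. Su, K. Weinberger. Online adaptation to label distribution shift. NeurIPS, 2021.
\bibitem{ze} B. Zadrozny, C. Elkan. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. ICML, 2001.
\bibitem{zou} Z. Zou. The exponent of sequential calibration against adaptive and oblivious adversaries. arXiv:2612.26869, 2026.
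\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:bin}}\label{app:bin}

We first treat the uniform prior, and then transfer the result to other priors.

\subsection{Rounding to a net without bias}

\begin{lemma}\label{lem:net}
Suppose that \ref{A1} and \ref{A2} hold and $r\le r_0$. Let $(u_v)_{v\in V}$ be finitely many points of $\cS$ such that every point of $\cS_a$ is within $r$ of one of them. Then there is a randomized map from $U$ to $p\in V$ with
\[
\Eb\big[(U-u_v)\one\{p=v\}\big]=0\quad\text{for all }v,\qquad \Eb\|U-u_p\|^2\le3r/\sigma .
\]
If \ref{A3} holds at resolution $r$, the last bound can be replaced by $Cr^2$.
\end{lemma}

\begin{proof}
\textbf{Step 1. Duality.} As the randomized map varies, the vector formed by its cost $\Eb\|U-u_p\|^2$ and its biases $\Eb[(U-u_v)\one\{p=v\}]$ ranges over a convex set. This set is compact, by weak-$*$ compactness of the set of randomized maps. By the minimax theorem, the least cost subject to zero bias equals
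\[
\sup_{(\phi_v)}\ \Eb\min_v\big\{\|U-u_v\|^2+\ip{\phi_v}{U-u_v}\big\},
\]
where the least cost is $+\infty$ if zero bias is infeasible. Fix vectors $\phi_v$, and define
\[
F(x)=\max_v\big\{-\|x-u_v\|^2-\ip{\phi_v}{x-u_v}\big\}.
\]
Then $F(u_v)\ge0$ for every $v$, and $F+\|\cdot\|^2$ is convex. It suffices to prove $\Eb F(U)\ge-3r/\sigma$ in general, and $\Eb F(U)\ge-Cr^2$ under \ref{A3}. Let $F^\pm$ be the positive and negative parts of $F$, and let $I^\pm=\Eb F^\pm(U)$.

\textbf{Step 2. The general bound.} Let $\bar u=\Eb U\in\cS_a$, and let $w$ be a point of the affine hull with $\|w-\bar u\|\le\sigma$. The variable $q=1+\ip{w-\bar u}{M^{-1}U}$ lies in $[0,2]$ and satisfies $\Eb[qU]=w$. Summing coordinates gives $\Eb q=1$. Jensen's inequality therefore gives
\[
F(w)+\|w\|^2\le\Eb\big[q\,(F(U)+\|U\|^2)\big]\le2I^++1.
\]
Let $t=r/\sigma\le1/3$ and $x\in\cS_a$. Some $u_v$ is within $r$ of $(1-t)x+t\bar u$, so $u_v=(1-t)x+tw$ for a point $w$ as above. This $w$ has nonnegative coordinates, because $w=\Eb[qU]$. Hence
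\[
(1-t)^2\|x\|^2\le F(u_v)+\|u_v\|^2\le(1-t)\big(F(x)+\|x\|^2\big)+t(2I^++1).
\]
It follows that $F^-(x)\le3t(I^++1)\le I^++3t$. Taking expectations gives $I^+-I^-\ge-3r/\sigma$.

\textbf{Step 3. A negative value forces large positive values nearby.} Now assume \ref{A3} at resolution $r$. Let $\cC$ contain the ball with center $c_0$ and radius $\varrho$, and put $L=4/\varrho$. Let $s\ge2$ be a constant to be chosen, and take $r_0$ small enough that $(s+1)Lr\le1$. In Steps 3 and 4, the constants $c,C$ do not depend on $s$.

Let $x$ be in the support of $U$, with $F(x)=-H<0$. Choose $x'\in\cC$ within $r$ of $x$, and $u_v$ within $r$ of $x'+Lr(c_0-x')$. Then $\|u_v-x\|\le Cr$. The function $G(y)=F(y)+\|y-u_v\|^2$ is convex and $G(u_v)\ge0$. A subgradient $\zeta$ of $G$ at $u_v$ therefore satisfies
\[
\ip{\zeta}{u_v-x}\ge G(u_v)-G(x)\ge H-Cr^2 .
\]
Let $\hat\zeta$ be the unit vector in the direction of $\zeta$, chosen arbitrarily if $\zeta=0$. Let $O_x$ be the ball of radius $sr$ centered at $u_v+s(u_v-x)+sr\hat\zeta$. Every $y\in O_x$ satisfies $\ip{\zeta}{y-u_v}\ge s\ip{\zeta}{u_v-x}$ and $\|y-u_v\|\le Csr$. Thus
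\begin{equation}\label{eq:ball}
F(y)\ge\ip{\zeta}{y-u_v}-\|y-u_v\|^2\ge sH-Cs^2r^2\qquad\text{for }y\in O_x.
\end{equation}
Put $t'=(s+1)Lr\le1$. Every $y\in O_x$ is within $4(s+1)r=t'\varrho$ of $(1-t')x'+t'c_0$. By convexity, $O_x\subset\cC$.

\textbf{Step 4. Summing over cubes.} Partition the affine hull into cubes $Q$ of side $sr$. By the coupling and the density bounds,
\[
\bar P(U\in Q)\le C(sr)^d,\qquad\bar P(U\in O_x)\ge c(sr)^d .
\]
For each cube that meets the support of $U$, choose $x_Q$ maximizing $F^-$ over the part of the support in its closure. Discard the cubes with $F^-(x_Q)=0$. Each $O_{x_Q}$ lies within $Csr$ of $Q$, so no point belongs to more than $C$ of these balls. By \eqref{eq:ball},
\[
I^-\le C\sum_Q\bar P(U\in O_{x_Q})\,F^-(x_Q)
\le\frac Cs\sum_Q\Eb\big[\one\{U\in O_{x_Q}\}(F^+(U)+Cs^2r^2)\big]
\le\frac CsI^++Csr^2 .
\]
Choose $s$ so that the coefficient of $I^+$ is at most one. Then $I^+-I^-\ge-Csr^2$.
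\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:bin}}

For $x\in\cS_a$ and $x',\pi,\pi'\in\cS$ with $\ip{\pi'}{x'}>0$, we have
\begin{equation}\label{eq:lip}
\|g_\pi(x)-g_{\pi'}(x')\|_1\le\frac{2\sum_k|\pi_kx_k-\pi'_kx'_k|}{\ip\pi x}\le\frac2a\big(\|x-x'\|+\|\pi-\pi'\|_1\big).
\end{equation}

Call $\log(x_k/x_K)$, $k<K$, the logits of $x$. Let $V$ consist of the points whose logits are integer multiples of $r$ and have absolute value at most $1+\log(1/(a\tau))$. This set has the stated size.

Fix $\pi\in\cS_\tau$ and the targets, and put $u_v=g_\pi^{-1}(v')$. For $x\in\cS_a$, some $v\in V$ has logits within $r$ of those of $g_\pi(x)$. The logits of $v'$ are within $Cr$ of those of $v$. Since $g_\pi$ translates logits, those of $u_v$ are within $Cr$ of those of $x$. Hence $\|u_v-x\|\le Cr$.

Apply Lemma~\ref{lem:net} with radius $Cr$. Under the prior $\pi$, the probability that $Y=e_k$ and $p=v$ is
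\[
K\pi_k\,\Eb[U_k\one\{p=v\}]=K\pi_k\,u_{v,k}\,\bar P(p=v).
\]
So $\E_\pi[Y\mid p=v]=g_\pi(u_v)=v'$. By \eqref{eq:lip}, $\|p-h^*_\pi(Z)\|\le r+(2/a)\|U-u_p\|$. Since $P_k\le K\bar P$, both distortion bounds follow. \qed

\section{Proofs for Section~\ref{sec:free}}

\subsection{Useful lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
Run exponential weights on $m$ experts for $N=\lceil8n^2\log m\rceil$ steps. At step $i$, round its weight vector $\omega_i$ to $\pi_i\in\Pi_m$ and give it the reward vector $\Gamma(\pi_i)$. Then $\ip{\Gamma(\pi_i)}{\omega_i}\le1/(2n)$. For rewards in $[-1,1]$, its average regret is at most $\sqrt{2\log m/N}\le1/(2n)$ \cite[Theorem 2.2]{cbl}. Let $\nu$ be the empirical distribution of $\pi_1,\dots,\pi_N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
The vector $\hat y=(KM)^{-1}u(z)$ is bounded and satisfies $\E_k\hat y=e_k$. Put $G_k=\E_k\xi$, so that $|G_k|\le\E_ks$.

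Under \ref{A2}, $\E_ks\le\E_js/a$ for all $j,k$. So $\psi=\ip G{\hat y}$ has both properties.

For $K=2$, assume without loss of generality that $\E_1s\le\E_2s$. Put $\lambda=G_2/\E_2s\in[-1,1]$, with $0/0=0$, and take
\[
\psi=\lambda s+(G_1-\lambda\E_1s)\,\hat y_1 .
\]
Then $\E_k\psi=G_k$ for $k=1,2$, and the coefficient of $\hat y_1$ is at most $2\E_1s$ in absolute value.
\end{proof}

We also use two standard consequences of Freedman's inequality \cite{freedman}. Let $X_1,\dots,X_n$ be adapted and bounded by a constant, let $\E_t$ denote expectation given the past, and let $L=\log(n/\delta')$. With probability at least $1-\delta'$,
\begin{equation}\label{eq:fr}
\Big|\sum_t(X_t-\E_tX_t)\Big|\le C\Big(\Big(L\sum_t\E_tX_t^2\Big)^{1/2}+L\Big).
\end{equation}
If also $X_t\ge0$, this implies
\begin{equation}\label{eq:fr2}
\sum_tX_t\le2\sum_t\E_tX_t+CL,\qquad\sum_t\E_tX_t\le2\sum_tX_t+CL.
\end{equation}

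\begin{lemma}\label{lem:tests}
In the setting of Proposition~\ref{prop:free}, with probability at least $1-\delta/2$, every test satisfies
\[
\sum_t\xi_t\le C\Big(\Big(L\sum_ts_t^2\Big)^{1/2}+L+\varepsilon\sum_ts_t\Big),\qquad L=\log\frac n{\delta w}.
\]
\end{lemma}

\begin{proof}
Let $\E_t$ denote the actual expectation given the past, $y_t$ and $\pi_t$. Put $\tilde\psi=\psi-2\varepsilon|\psi|$. If $y_t=e_k$, then
\[
\E_t\tilde\psi_t\le\E_k\psi+\varepsilon\E_k|\psi|-2\varepsilon(1-\varepsilon)\E_k|\psi|\le\E_k\xi .
\]
The field $\Gamma$ in the algorithm satisfies $\ip{\Gamma(\pi)}\pi=0$. The draw of $\pi_t$ is independent of $y_t$ given the past. By Lemma~\ref{lem:hedge}, the expected total wealth therefore grows by a factor of at most $1+1/n$ per round. It starts at most at $1$, so with probability at least $1-\delta/4$ it ends at most at $4e/\delta$.

On this event, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives, for each test and stake,
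\[
\sum_t\tilde\psi_t\le CL/\eta+\eta\sum_t\tilde\psi_t^2 .
\]
Choosing the best of the $J$ stakes yields
\begin{equation}\label{eq:psi}
\sum_t\psi_t\le C\Big(\Big(L\sum_t\psi_t^2\Big)^{1/2}+L+\varepsilon\sum_t|\psi_t|\Big).
\end{equation}
Since $\min_k\E_ks\le2\E_ts_t$, Lemma~\ref{lem:proxy} gives
\[
\E_t\psi_t^2\le C\E_ts_t^2,\qquad\E_t|\psi_t|\le C\E_ts_t,\qquad|\E_t(\xi_t-\psi_t)|\le C\varepsilon\E_ts_t .
\]
Apply \eqref{eq:fr} to $\xi_t-\psi_t$, and \eqref{eq:fr2} to $\psi_t^2$, $|\psi_t|$, $s_t^2$ and $s_t$, each with $\delta'=\delta w/20$. Together with \eqref{eq:psi}, these give the claim. The weights sum to at most one, so a union bound covers all tests.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}

For the tests \eqref{eq:t1}, $L\le C\ell$ and $\sum_ts_t=\sum_ts_t^2=n_v$. Lemma~\ref{lem:tests} and the bias bound give
\[
\|b_v\|\le C\big(\sqrt{\ell n_v}+\ell+(\varepsilon+\beta)n_v\big).
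\]
When $n_v\le\ell$ we use $\|b_v\|\le\sqrt2n_v$ instead. In both cases $\|b_v\|^2/n_v\le C(\ell+(\varepsilon^2+\beta^2)n_v)$. Summing over $v$ bounds $\Rcal$.

For a comparator, write $q_t=h_t(z_t)$ and $\mu_t=h^*_{\pi_t}(z_t)$. We use the identity
\begin{equation}\label{eq:id}
\|p-y\|^2-\|q-y\|^2=\|p-\mu\|^2-\|q-\mu\|^2+2\ip{q-p}{y-\mu}.
\end{equation}
Lemma~\ref{lem:tests} for the test \eqref{eq:t2}, followed by the AM--GM inequality, gives
\[
2\sum_t\ip{q_t-p_t}{y_t-\mu_t}\le\frac12\sum_t\|q_t-p_t\|^2+C(\ell_h+n\varepsilon^2).
\]
Since $\frac12\|q-p\|^2\le\|q-\mu\|^2+\|p-\mu\|^2$, we obtain
\[
n\Delta_n(h)\le2\sum_t\|p_t-\mu_t\|^2+C(\ell_h+n\varepsilon^2).
\]
Finally, $\E_t\|p_t-\mu_t\|^2\le2D$. By \eqref{eq:fr2}, the last sum is at most $4nD+C\ell$ with probability at least $1-\delta/2$. \qed

\subsection{Completing the proofs of Theorems~\ref{thm:dich} and~\ref{thm:free}}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
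Apply Theorem~\ref{thm:bin} with $r=B^{-1/d}$, $\tau=1/(8Kn)$ and $v'=v$. This gives a scheme with $|V|\le CB\log^dn$, $\beta=0$ and $D\le Cr^2$. Now apply Proposition~\ref{prop:free} with $\varepsilon=0$.

For the last assertion, round $h^*_\pi(z)$ to the nearest point of an $r$-net of $\cS$ of size at most $CB$. This scheme has $\beta\le r$ and $D\le r^2$ without any assumptions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Suppose that \ref{A1} holds. We may assume $\alpha\le1$. In each round, with probability $\alpha'=\alpha/8$, replace the score by a fresh draw from $\bar P$. This changes $u_k$ to $(1-\alpha')u_k+\alpha'/K$, so the modified scores satisfy \ref{A1} and \ref{A2}.

Use Theorem~\ref{thm:bin} with $\tau=1/(8Kn)$, $v'=v$ and a small constant $r$. Proposition~\ref{prop:free} gives $\Rcal\le C\ell^K/n$. It also gives excess MSE at most $\alpha/2+C\ell_h/n$ against the comparators evaluated at the modified scores. By \eqref{eq:fr2}, at most $2\alpha'n+C\ell$ scores are replaced. Each replacement changes a comparator's loss by at most $2$. Splitting the failure probability between these two events proves the first assertion.

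If \ref{A1} fails, then $\sum_kc_kP_k=0$ for some nonzero $c$, and necessarily $\sum_kc_k=0$. So two distinct priors $\pi,\pi'$ give the same score distribution. The mean $\bar p=\E\frac1n\sum_tp_t$ of a label-free recalibrator is the same under IID labels from either prior. By Jensen's inequality, the two expected ECEs sum to at least $\|\pi-\bar p\|+\|\pi'-\bar p\|\ge\|\pi-\pi'\|$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:source}}

Put $r=B^{-1/d}$, and replace each score by the index of its cell. By \ref{A2}, each cell has mass at least $c/B$ under every class. By the multiplicative Chernoff bound, with probability at least $1-\delta$, all ratios of true to empirical cell probabilities lie in $[1-\varepsilon,1+\varepsilon]$, where
\[
\varepsilon=C\sqrt{B\ell/n_P}\le Cr.
\]
Condition on this event, and run the algorithm with the empirical laws as its model.

The model's posterior $\hat u$ satisfies $\|\hat u(z)-u(z)\|\le Cr$. To couple it with a regular vector, draw a cell from the model's uniform mixture, draw $Z$ from $\bar P$ conditioned on that cell, and set $U'=u(Z)$. The density of $U'$ is within a constant factor of that of $U$. For large $B_0$, the model therefore satisfies \ref{A1} and \ref{A2} with $\sigma/2$ and $a/2$, and \ref{A3} at resolution $Cr$. Theorem~\ref{thm:bin} and Proposition~\ref{prop:free} give (a), and also
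\[
\Delta_n(h)\le C(r^2+\ell_h/n).
\]
Without \ref{A3}, use nearest-point rounding as before.

For (b), let $\cH$ consist of the sequences $(g_{\omega_t}\circ\hat u)_t$, where the $\omega_t$ lie in a fixed $1/n$-net of $\cS$ for the $\ell_1$ norm. At most $(Cn)^{K(j+1)}$ such sequences change exactly $j$ times. We can therefore choose weights with $\log(1/w_h)\le C(j+1)\log n$.

Fix $\lambda>0$. Reset $\omega_t$ to the net point nearest to $\pi^*_t$ whenever the variation of $\pi^*$ since the last reset exceeds $\lambda$. This makes at most $T/\lambda$ changes. By \eqref{eq:lip}, the resulting comparator is within $C(r+\lambda+1/n)$ of $h^*_{\pi^*_t}$ in every round. Apply Proposition~\ref{prop:free} with failure probability $1/n$ to get
\[
R_n=\E\Delta_n(h)+\frac1n\sum_t\E\|h_t(z_t)-h^*_{\pi^*_t}(z_t)\|^2\le C\Big(r^2+\lambda^2+\frac{(1+T/\lambda)\log n}n\Big).
\]
Minimizing over $\lambda$ proves (b). \qed

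\section{Proofs for Section~\ref{sec:lab}}\label{app:lab}

\subsection{A potential for the balances}

We treat both theorems together. Suppose that in each round the adversary chooses one of $m$ known \emph{types}, each a joint law of a score and a label. Under label shift, the types are the $K$ classes. Let $\E_\pi$ denote expectation under a mixture $\pi$ of types, and let $\mu=\E_\pi[Y\mid Z]$.

\begin{lemma}\label{lem:pot}
Let $r\le1$ and $\log|V|\le C\log n$. Suppose that for each $\pi\in\Pi_m$ and each family of targets of the form \eqref{eq:target}, some randomized map from scores to $V$ satisfies $\E_\pi[Y\mid p=v]=v'$ and $\E_\pi\|p-\mu\|^2\le D$. Then there is a recalibrator with feedback such that, with probability at least $1-\delta$,
\[
\max_v\|b_v\|\le C\ell/r,\qquad\Delta_n(h)\le8D+C\ell_h/n\quad\text{for all }h\in\cH.
\]
\end{lemma}

\begin{proof}
Put $\lambda=r/(3K)$. With $b_{v,k}(t)$ denoting the balances after round $t$, define
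\[
W_t=1+\frac1{nK|V|}\sum_v\sum_{k\ne k(v)}\cosh(\lambda b_{v,k}(t))
+\sum_hw_h\exp\Big(\frac12\sum_{i\le t}\big(\|p_i-y_i\|^2-\|h_i(z_i)-y_i\|^2\big)-4Dt\Big).
\]
We first bound the expected change of $W$ when the type is drawn from $\pi$ and the map for $\pi$ is used.

\textbf{Step 1. Balances.} Condition on $p=v$. Fix $k\ne k(v)$, and write $b=b_{v,k}$ and $X=Y_k-v_k$. Then
\[
\E X=-3\lambda v_k\operatorname{sgn}b,\qquad\E X^2\le v'_k+v_k\le3v_k.
\]
For $|x'|\le1/2$ we have $\cosh(x+x')\le\cosh x+x'\sinh x+x'^2\cosh x$. Hence
\[
\E\cosh(\lambda(b+X))-\cosh(\lambda b)\le3\lambda^2v_k\big(\cosh(\lambda b)-|\sinh(\lambda b)|\big)\le1 .
\]

\textbf{Step 2. Comparators.} Let $q=h_t(Z)$. Given $Z$ and $p$, the variable $\ip{q-p}{Y-\mu}$ has mean zero and range at most $\sqrt2\|q-p\|$. By Hoeffding's lemma, its exponential has mean at most
\[
\exp\big(\tfrac14\|q-p\|^2\big)\le\exp\big(\tfrac12\|p-\mu\|^2+\tfrac12\|q-\mu\|^2\big).
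\]
By \eqref{eq:id} and the bound $e^x\le1+4x$ on $[0,2]$,
\[
\E_\pi\exp\big(\tfrac12(\|p-Y\|^2-\|q-Y\|^2)\big)\le\E_\pi e^{\|p-\mu\|^2}\le e^{4D}.
\]
So the comparator terms do not increase in expectation.

\textbf{Step 3. Hedging.} Steps 1 and 2 give $\E_\pi W_t\le(1+1/n)W_{t-1}$. Also $W_t\le CW_{t-1}$ always. Let $\Gamma_i(\pi)$ be the expectation of $W_t/W_{t-1}-1-1/n$ under type $i$ when the map for $\pi$ is used, divided by a constant so that it lies in $[-1,1]$. Then $\ip{\Gamma(\pi)}\pi\le0$.

Draw $\pi_t$ using Lemma~\ref{lem:hedge}, and apply its map to the score. Against every adversary, $\E W_t\le(1+C/n)\E W_{t-1}$, and so $\E W_n\le C$. By Markov's inequality, $W_n\le C/\delta$ with probability at least $1-\delta$. Every term of $W_n$ is nonnegative, so both claims follow.
\end{proof}

\subsection{Completing the proofs of Theorems~\ref{thm:lab} and~\ref{thm:any}}

\begin{proof}[Proof of Theorem~\ref{thm:lab}]
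Theorem~\ref{thm:bin}, with $r=B^{-1/d}$ and $\tau=1/(8Kn)$, provides the maps required by Lemma~\ref{lem:pot}. Here $D\le Cr^2$ and $|V|\le CB\log^dn$. Thus $\ECE\le C|V|\ell/(rn)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $\alpha'=\min\{\theta/2,\alpha/20\}$. Partition $\cS$ into finitely many cells of diameter at most $\alpha'$, with $j(\cdot)$ constant on each. Replace each score by a fixed representative of its cell. Then, with probability $\alpha'$, replace it by a uniformly random representative.

Before the second replacement, every permitted law is a mixture of finitely many types $(k,z,z')$ with $j(z)=k$. Such a type has label $k$, and has score $z$ with probability $1/2+\theta$ and score $z'$ otherwise. We include the second replacement in the definition of each type. Their number $m$ is a constant.

A mixture $\pi\in\Pi_m$ defines a class prior in $\cS_{1/(8mn)}$ and class-conditional laws $P_k$. Because of the random replacement, these laws satisfy \ref{A2} with a constant independent of $\pi$. They also satisfy
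\[
P_k(j(Z)=k)\ge(1-\alpha')(1/2+\theta)\ge(1+\theta)/2.
\]
Hence, for every $x\in\mathbb R^K$,
\[
K\,\Eb|\ip xU|\ge\sum_i\Big|\sum_kx_kP_k(j(Z)=i)\Big|\ge\sum_k|x_k|\big(2P_k(j(Z)=k)-1\big)\ge\theta\|x\|.
\]
So \ref{A1} holds with $\sigma\ge\theta^2/K^2$, uniformly in $\pi$.

Theorem~\ref{thm:bin} now supplies one set $V$ that serves all these mixtures, with $D\le Cr$. Choose a constant $r$ with $8D\le\alpha/2$, so that $|V|\le C\log^dn$. Apply Lemma~\ref{lem:pot} with the modified score as the only comparator. This gives the bound on the ECE.

The first replacement changes the comparator's average loss by at most $3\alpha'$. By \eqref{eq:fr2}, the second changes it by at most $4\alpha'+C\ell/n$. Since $7\alpha'\le\alpha/2$, splitting the failure probability completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}

Put $r=B^{-1/d}$ and $U_t=u(z_t)$. Under IID uniform labels, the hypothesis and \eqref{eq:R} give
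\begin{equation}\label{eq:close}
\sum_t\E\|p_t-U_t\|^2\le nr^2 .
\end{equation}
Given the scores, the variables $\chi_t=y_{t,1}-U_{t,1}$ are independent, centered and bounded by one. Their variances are at least $a/2$. For a sum $S$ of $N\ge1$ of them, H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge c\sqrt N$. If $S'$ is an independent copy of $S$, then for every real $x$,
\begin{equation}\label{eq:anti}
\E|x+S|\ge\tfrac12\E|S-S'|\ge\tfrac12\E|S|\ge c\sqrt N .
\end{equation}

\subsection{Without target labels}

Condition on all scores and on the recalibrator's randomness. The reports are then fixed, so \eqref{eq:anti} gives $\E\|b_v\|\ge c\sqrt{n_v}$ and $\E\|b_v\|^2\ge cn_v$. It remains to show that many different values are reported.

Call round $t$ \emph{close} if $\|p_t-U_t\|\le2r$. By \eqref{eq:close} and Markov's inequality, at least $n/2$ rounds are close with probability at least $1/2$.

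Cover $\cS$ by at most $CB$ cubes of side $r$. Each has mass at most $A/B$. Since $B\le cn/\log n$, the Chernoff bound shows that, with probability at least $3/4$, each cube contains at most $Cn/B$ of the $U_t$. On this event each value $v$ is reported in at most $Cn/B$ close rounds.

Both events hold with probability at least $1/4$. On their intersection at least $cB$ values are reported, and
\[
\sum_v\sqrt{n_v}\ge\frac{n/2}{\sqrt{Cn/B}}\ge c\sqrt{nB}.
\]
This proves (a).

\subsection{With target labels}

\textbf{Step 1. A window and a grid.} Let $s=Lr\le1$, where $L\ge1$ is a constant to be chosen. Until it is chosen, $c$ and $C$ do not depend on $L$. Put $N=\min\{n,\lceil s^{-d-2}\rceil\}$. Then $Ns^d\ge1$ and $Ns\le C\sqrt{Ns^{-d}}$.

By \eqref{eq:close}, some fixed window $I$ of $N$ consecutive rounds has $\sum_{t\in I}\E\|p_t-U_t\|^2\le2Nr^2$. Therefore
\begin{equation}\label{eq:drift}
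\sum_{t\in I}\E\|p_t-U_t\|\le\sqrt2Nr\le\frac CL\sqrt{Ns^{-d}}.
\end{equation}
A randomly translated grid of cubes of side $s$ separates two points $p,x$ with probability at most $\sqrt d\,\|p-x\|/s$. We can therefore fix a grid for which the expected number of $t\in I$ with $p_t$ and $U_t$ in different cubes is at most $CN/L$. At most $Cs^{-d}$ cubes meet $\cS$.

\textbf{Step 2. The noise exceeds what can be corrected.} For a cube $Q$, let $T^0_Q$ and $T_Q$ be the values of $\sum_{v\in Q}b_{v,1}$ before and after the window. Then
\[
T_Q=\underbrace{T_Q^0+\sum_{t\in I}\one\{U_t\in Q\}\chi_t}_{X_Q}
+\underbrace{\sum_{t\in I}\big(\one\{p_t\in Q\}-\one\{U_t\in Q\}\big)\chi_t}_{X'_Q}
+\underbrace{\sum_{t\in I}\one\{p_t\in Q\}(U_{t,1}-p_{t,1})}_{X''_Q}.
\]
Let $N_Q$ count the $t\in I$ with $U_t\in Q$. It is binomial, with mean $m_Q\le ANs^d$. By H\"older's inequality, $\E\sqrt{N_Q}\ge m_Q/\sqrt{1+m_Q}$. The data in the window are independent of $T^0_Q$, so \eqref{eq:anti} gives
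\[
\sum_Q\E|X_Q|\ge c\sum_Q\frac{m_Q}{\sqrt{1+ANs^d}}\ge c\sqrt{Ns^{-d}} .
\]
Each $X'_Q$ is a sum of martingale differences. A round contributes to at most two of these sums, and only if $p_t$ and $U_t$ lie in different cubes. By the Cauchy--Schwarz inequality,
\[
\sum_Q\E|X'_Q|\le C\sqrt{Ns^{-d}/L}.
\]
Finally, $\sum_Q\E|X''_Q|$ is bounded by \eqref{eq:drift}. Choose $L$ large, and then $B_0$ large enough that $s\le1$. At the end of the window,
\[
\E\sum_v|b_{v,1}|\ge\sum_Q\E|T_Q|\ge c\sqrt{Ns^{-d}}\ge c\min\big\{\sqrt{nB},\,B^{1+1/d}\big\}.
\]

\textbf{Step 3. Preserving the error.} Consider two oblivious adversaries that use IID uniform labels until the end of the window. Afterwards the first always chooses class $1$, and the second always chooses class $2$. Under the first, the positive part of each $b_{v,1}$ cannot decrease. Under the second, the negative part cannot decrease. One of them therefore keeps at least half of the expectation above until round $n$. Dividing by $n$ proves (b). \qed

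\end{document}
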